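# A Short Proof of the Trial Balloon Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who values both of two projects may publicly discover the agent's value for one of them before making a proposal. The values are jointly normal and positively correlated, and ex ante the agent would accept one project but not the pair. Sapiro-Gheiler (2022) characterizes optimal discovery by a cutoff when the disfavored project has weakly higher variance. We give a short, self-contained proof of this theorem. With unequal weights, the indifference condition defines a monotone bijection between two intervals, which yields the cutoff's continuity, strict monotonicity, and limit at once. The only distributional estimate needed is that the normal hazard rate increases. The argument bypasses a sign error in the original proof, and it also gives the companion theorem for a disfavored project with lower variance.

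*JEL Classification:* D21, D83

## 1. Introduction

A proposer often has one item that would pass on its own and another that would not. A mayor, for example, may have the votes for road repairs but not for a package that adds a congestion charge. A public pilot of the charge could win the council over to the whole package. A failed pilot could instead cast doubt on the mayor's transport plans and sink the repairs too. Sapiro-Gheiler (2022) calls these two effects *improvement* and *spoiling*, and studies them for two projects with positively correlated, jointly normal values.

The main theorem of that paper concerns a *trial balloon*, a disfavored project whose value is at least as uncertain as that of the favored one. Write the prior means as $-\mu$ and $c\mu$, with $\mu>0$ and $0\le c<1$, and suppose the principal puts positive weight on both projects. She should discover the trial balloon when $c$ is above a cutoff, and nothing when $c$ is below it. With equal weights the cutoff is a constant $c^*$. With unequal weights it rests at $0$ or $1$ for small $\mu$, then moves continuously and strictly monotonically toward $c^*$.

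The original proof differentiates the cutoff implicitly, signs the derivative in two cases, and uses further arguments for the boundary cases and the limit. We instead fix $c$ and ask which $\mu$ makes the principal indifferent. For $c>c^*$, the ratio of the improvement probability to the spoiling probability rises strictly from $1$ to $\infty$ as $\mu$ grows. It also rises with $c$. If the trial balloon has the smaller weight, indifference therefore matches $(c^*,1]$ with a half-line of values of $\mu$, in reverse order. Every claimed property of the cutoff can be read from this matching, and the case of a larger weight is its mirror image.

The same ratio handles a disfavored project with lower variance. Two brief extensions, which the main proofs do not use, show that our one fact about tails is also necessary for the theorem and give the rate at which the cutoff converges.

## 2. Related Literature

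The model and Theorems 1 and 2 are due to Sapiro-Gheiler (2022), whose numbering we keep and whose proofs are the only earlier ones we know. The payoff formula in Lemma 1 and the resulting comparison of the two projects also come from that paper, and we rederive them. That paper uses ratios of normal tails as well, but only as $\mu\to\infty$. Our contribution is to use the monotonicity of the ratio at every $\mu$ and to construct the cutoff as an inverse function. The model itself belongs to a literature on influencing a decision maker through information, which includes Brocas and Carrillo (2007), Caillaud and Tirole (2007), and Kamenica and Gentzkow (2011).

The probability we use is classical. Barlow, Marshall, and Proschan (1963) study distributions with an increasing hazard rate $h$, and Bagnoli and Bergstrom (2005) survey examples, including the normal. Lariviere and Porteus (2001) use the weaker condition that $t\,h(t)$ increases, called an increasing generalized failure rate. Closest to our Lemma 2 is Lariviere (2006), who characterizes this condition by the monotonicity of ratios of rescaled tails. Lemma 2 is a strict form of that property for the normal distribution, together with unboundedness. We prove it directly, so no proof below relies on a cited result.

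## 3. Model

A principal (she) seeks approval for two projects from an agent (he). His values $(v_1,v_2)$ are unknown to both players. They are jointly normal with standard deviations $\sigma_1,\sigma_2>0$, correlation $\rho\in(0,1)$, and means
$$\mu_1=-\mu,\qquad \mu_2=c\mu,\qquad\text{where } \mu>0 \text{ and } c\in[0,1).$$
She gives the projects weights $w_1,w_2\ge0$ with $w_1+w_2=1$. Play proceeds as follows:

1. The principal discovers at most one of $v_1,v_2$, and both players see the result.
2. She proposes a set $S\subseteq\{1,2\}$.
3. The agent accepts exactly when the posterior mean of $\sum_{i\in S}v_i$ is nonnegative.
4. She earns $\sum_{i\in S}w_i$ if he accepts and $0$ if he refuses.

Let $\phi$ be the standard normal density and $Q(t)=\int_t^\infty\phi(s)\,ds$ its upper tail. Define
$$(a_1,b_1)=(\sigma_1+\rho\sigma_2,\ \rho\sigma_2),\qquad (a_2,b_2)=(\rho\sigma_1+\sigma_2,\ \sigma_2).$$
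When project $i$ is discovered, $a_i$ is the standard deviation of the posterior mean of $v_1+v_2$, and $b_i$ is that of the posterior mean of $v_2$.

## 4. Single-Project Discovery

We state two lemmas and then the two theorems. The text explains the ideas, and Appendix A contains complete proofs.

### 4.1. Improvement and Spoiling

Discovery gains $w_1$ when the news is good enough to carry the bundle. It loses $w_2$ when the news is bad enough to sink project 2.

**Lemma 1** (Gain from Discovery). *The principal's expected gain from discovering project $i$ rather than nothing is*
$$\Delta_i=w_1\,Q\!\left(\frac{(1-c)\mu}{a_i}\right)-w_2\,Q\!\left(\frac{c\mu}{b_i}\right).$$

Raising $\mu$ stretches both arguments of $Q$ by the same factor. The next lemma says that the smaller tail then shrinks proportionally faster.

**Lemma 2** (Tail Ratios). *If $p>q\ge0$, then $Q(q\mu)/Q(p\mu)$ increases continuously and strictly from $1$ to $\infty$ as $\mu$ runs over $[0,\infty)$.*

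### 4.2. Optimality of Trial Balloons

**Theorem 1** (The Trial Balloon Cutoff). *Suppose $\sigma_1\ge\sigma_2$ and $0<w_1<1$, and put*
$$c^*=\frac{b_1}{a_1+b_1}=\frac{\rho\sigma_2}{\sigma_1+2\rho\sigma_2}.$$
*There is a continuous function $\underline c:[0,\infty)\to[0,1]$ such that, for every $\mu>0$, no discovery is optimal if $c<\underline c(\mu)$ and discovering project 1 is optimal if $c>\underline c(\mu)$. Moreover:*

1. *For $w_1=1/2$, the cutoff is identically $c^*$.*
2. *For $w_1>1/2$, it equals $0$ on $[0,\mu^*]$ and then increases strictly with limit $c^*$. Here $\mu^*=a_1Q^{-1}\big(w_2/(2w_1)\big)>0$.*
3. *For $w_1<1/2$, it equals $1$ on $[0,\mu^*]$ and then decreases strictly with limit $c^*$. Here $\mu^*=b_1Q^{-1}\big(w_1/(2w_2)\big)>0$.*

The original statement leaves the condition $0<w_1<1$ implicit. By Lemma 1, the cutoff is identically $0$ when $w_1=1$ and identically $1$ when $w_1=0$. At these weights, parts (2) and (3) hold only with the reading $\mu^*=\infty$.

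The variance condition gives $\Delta_1\ge\Delta_2$, so only the sign of $\Delta_1$ matters. Write $x=c\mu/b_1$ and $y=(1-c)\mu/a_1$. Discovery pays when $Q(y)/Q(x)$ exceeds $w_2/w_1$. Above $c^*$ this ratio increases in both $c$ and $\mu$, so its level sets slope downward. When $w_1<1/2$, every $c>c^*$ reaches the level $w_2/w_1$ at some $\mu$, so the cutoff descends all the way to $c^*$.

This route avoids a gap in the original argument. For $w_1<1/2$, implicit differentiation reduces the monotonicity of an interior cutoff to
$$\frac{w_2}{w_1}\cdot\frac{x}{y}>\exp\!\left(\frac{x^2-y^2}{2}\right).$$
The proof in Sapiro-Gheiler (2022, Appendix A) argues that the left side exceeds $1$ while the exponent is negative. But $x>y>0$ at such a cutoff, so the exponent is positive and both sides exceed $1$.

The inequality is nevertheless true. Substituting $w_2/w_1=Q(y)/Q(x)$ turns it into $x\,h(x)>y\,h(y)$, where $h=\phi/Q$ is the hazard rate. Completing the original proof thus means adding the hazard-rate comparison behind Lemma 2. Our proof starts from that comparison and needs neither the implicit differentiation nor a separate argument for the limit.

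### 4.3. Disfavored Projects with Lower Variance

If $\sigma_1<\sigma_2$, discovering project 2 gives the better chance of improvement, and neither discovery rule dominates the other. Our construction of the cutoff does not use the ranking of the variances, so it applies to each rule separately.

**Theorem 2** (Cutoffs under Lower Variance). *Suppose $\sigma_1<\sigma_2$ and $0<w_1<1$. For each $i$ there is a continuous cutoff $c_i(\mu)$ such that $\Delta_i<0$ for $c<c_i(\mu)$ and $\Delta_i>0$ for $c>c_i(\mu)$. It satisfies parts (1)–(3) of Theorem 1 with $(a_i,b_i)$ in place of $(a_1,b_1)$. In particular, $c_1$ tends to $c^*$ and $c_2$ tends to*
$$c^{**}=\frac{b_2}{a_2+b_2}=\frac{\sigma_2}{\rho\sigma_1+2\sigma_2}>c^*,$$
*and both are constant if $w_1=1/2$. Optimal discovery is as follows.*

1. *Any $\mu$: no discovery is optimal if $c<\min\{c_1(\mu),c_2(\mu)\}$. Otherwise it is optimal to discover some project.*
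2. *High $\mu$: let $\bar\mu=0$ if $w_1=1/2$. Otherwise define $\bar\mu$ by $c_1(\bar\mu)=c^{**}$ if $w_1<1/2$, and by $c_2(\bar\mu)=c^*$ if $w_1>1/2$. For $\mu>\bar\mu$ we have $c_1(\mu)<c_2(\mu)$, and discovering project 1 is optimal for $c\in(c_1(\mu),c_2(\mu))$.*
3. *Limit $\mu$: fix $c$. For all large enough $\mu$, it is optimal to discover nothing if $c<c^*$, project 1 if $c^*<c<c^{**}$, and project 2 if $c>c^{**}$.*

Part (2) follows the precise version in the appendix of Sapiro-Gheiler (2022), since the interval is misprinted in that paper's main text. Only the last case of part (3) needs more than the two cutoffs. There, Lemma 2 shows that the improvement probability from project 2 eventually outweighs the other terms.

## 5. Extensions

### 5.1. Other Priors

The proofs use normality only through symmetry, linear posterior means, and the tail $Q$. Among priors with the first two features, the property in Lemma 2 is exactly what Theorem 1 requires.

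**Proposition 1** (Necessity and Sufficiency of Tail Monotonicity). *Replace joint normality with the following assumption. The variables $Z_i=(v_i-\mu_i)/\sigma_i$ share a symmetric distribution whose upper tail $Q$ is continuous and strictly decreasing on $\mathbb R$, and $\mathbb E[Z_j\mid Z_i]=\rho Z_i$ for $j\ne i$.*

1. *If $Q$ satisfies the conclusion of Lemma 2, then Theorems 1 and 2 hold.*
2. *If, for one pair $\sigma_1\ge\sigma_2$, the conclusion of Theorem 1 holds for every $w_1\in(0,1/2)$, then $Q$ satisfies the conclusion of Lemma 2.*

### 5.2. The Rate of Convergence

An aside in the original proof says that the cutoff approaches $c^*$ exponentially fast. That claim is not part of the theorem, and for unequal weights the distance is in fact of order $\mu^{-2}$.

**Proposition 2** (Convergence of the Cutoff). *With a normal prior and the hypotheses of Theorem 1,*
$$\lim_{\mu\to\infty}\mu^2\big(\underline c(\mu)-c^*\big)=a_1b_1\log\frac{w_2}{w_1}.$$

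## 6. Conclusion

In the two-project normal model, the decision to float a trial balloon compares one ratio of tail probabilities with one ratio of weights. Solving the indifference condition for $\mu$ rather than for $c$ reduces the comparative statics to the monotonicity of that ratio. We have not treated discovery of both projects. Spoiling then depends on a two-dimensional event, and our argument does not directly apply.

## References

Bagnoli, M., and T. Bergstrom (2005): "Log-Concave Probability and Its Applications," *Economic Theory*, 26, 445–469.

Barlow, R. E., A. W. Marshall, and F. Proschan (1963): "Properties of Probability Distributions with Monotone Hazard Rate," *Annals of Mathematical Statistics*, 34, 375–389.

Brocas, I., and J. D. Carrillo (2007): "Influence through Ignorance," *RAND Journal of Economics*, 38, 931–947.

Caillaud, B., and J. Tirole (2007): "Consensus Building: How to Persuade a Group," *American Economic Review*, 97, 1877–1900.

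Kamenica, E., and M. Gentzkow (2011): "Bayesian Persuasion," *American Economic Review*, 101, 2590–2615.

Lariviere, M. A. (2006): "A Note on Probability Distributions with Increasing Generalized Failure Rates," *Operations Research*, 54, 602–604.

Lariviere, M. A., and E. L. Porteus (2001): "Selling to the Newsvendor: An Analysis of Price-Only Contracts," *Manufacturing & Service Operations Management*, 3, 293–305.

Sapiro-Gheiler, E. (2022): "Discovery through Trial Balloons," arXiv:2211.02743.

## Appendix A: Proofs

*Proof of Lemma 1.* Discovering project $i$ reveals the standard normal variable $Z=(v_i-\mu_i)/\sigma_i$. The posterior means are $m_i=\mu_i+\sigma_iZ$ and $m_j=\mu_j+\rho\sigma_jZ$ for $j\ne i$, so
$$m_1+m_2=a_iZ-(1-c)\mu,\qquad m_2=b_iZ+c\mu.$$
A proposal containing project 1 can be acceptable only if $Z>0$, in which case $m_2>0$. Whenever such a proposal is acceptable, then, so are the bundle and project 2 alone. The principal's best proposal therefore earns
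$$w_1\mathbf 1\{m_1+m_2\ge0\}+w_2\mathbf 1\{m_2\ge0\}.$$
Without discovery she earns $w_2$. Hence $\Delta_i=w_1\mathbb P(m_1+m_2\ge0)-w_2\mathbb P(m_2<0)$, which is the stated formula by the symmetry of $Z$. ∎

*Proof of Lemma 2.* The hazard rate $h=\phi/Q$ is increasing, because
$$\frac1{h(t)}=\int_0^\infty\frac{\phi(t+s)}{\phi(t)}\,ds=\int_0^\infty e^{-ts-s^2/2}\,ds.\tag{1}$$
The function $\log\big(Q(q\mu)/Q(p\mu)\big)$ vanishes at $\mu=0$, and its derivative is bounded below by a positive constant:
$$p\,h(p\mu)-q\,h(q\mu)\ \ge\ (p-q)\,h(p\mu)\ \ge\ (p-q)\,h(0).\qquad ∎$$

*Proof of Theorem 1.* Since $a_1-a_2=(1-\rho)(\sigma_1-\sigma_2)\ge0$ and $b_1<b_2$, Lemma 1 gives $\Delta_1\ge\Delta_2$. It remains to sign $\Delta_1$. Write $(a,b)=(a_1,b_1)$. From here on we use only that $a,b>0$ and $c^*=b/(a+b)$.

The gain $\Delta_1$ has the sign of $R(\mu,c)-r$, where
$$R(\mu,c)=\frac{Q\big((1-c)\mu/a\big)}{Q\big(c\mu/b\big)},\qquad r=\frac{w_2}{w_1}.$$
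Consider $R$ on $[0,\infty)\times[0,1]$. It has two properties.

- **(A)** For fixed $\mu>0$, it is continuous and strictly increasing in $c$, with $R(\mu,c^*)=1$. This holds because $Q$ is continuous and strictly decreasing.
- **(B)** For fixed $c>c^*$, it increases continuously and strictly in $\mu$ from $1$ to $\infty$. This is Lemma 2, since $c/b>(1-c)/a$.

*Part (1): $r=1$.* By (A), the cutoff is $c^*$.

*Part (3): $r>1$.* By (B), each $c\in(c^*,1]$ has a unique $M(c)>0$ with $R(M(c),c)=r$. Put $\mu^*=M(1)$, so that $Q(\mu^*/b)=1/(2r)$.

If $c^*<c<c'\le1$, then $R(M(c),c')>r$ by (A), so $M(c')<M(c)$ by (B). If $\mu\ge\mu^*$, then $R(\mu,c^*)=1<r\le R(\mu,1)$, so $\mu=M(c)$ for some $c\in(c^*,1]$ by the intermediate value theorem. Thus $M$ is a strictly decreasing bijection onto $[\mu^*,\infty)$. Let
$$\underline c=M^{-1}:[\mu^*,\infty)\to(c^*,1].$$
As a strictly decreasing map of one interval onto another, $\underline c$ is continuous, starts at $1$, and tends to $c^*$. By (A), $R(\mu,c)-r$ has the sign of $c-\underline c(\mu)$. For $\mu<\mu^*$ we have $R(\mu,c)\le R(\mu,1)<r$ for all $c$, so setting $\underline c(\mu)=1$ there completes the continuous cutoff.

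*Part (2): $r<1$.* Replacing $(a,b,c)$ by $(b,a,1-c)$ turns $R$ into $1/R$. So if $\tilde c$ is the cutoff just constructed for the parameters $(b,a,1/r)$, the cutoff for $(a,b,r)$ is $1-\tilde c$. It is continuous, equals $0$ up to the point $\mu^*$ where $Q(\mu^*/a)=r/2$, and then increases strictly to $1-a/(a+b)=c^*$. ∎

*Proof of Theorem 2.* The construction above, applied to $(a,b)=(a_i,b_i)$, gives $c_i$ and its properties. We have $c^*<c^{**}$ because
$$\frac1{c^*}=2+\frac{\sigma_1}{\rho\sigma_2}>2+\frac{\rho\sigma_1}{\sigma_2}=\frac1{c^{**}}.$$
The principal picks the largest of $0,\Delta_1,\Delta_2$. For $c\in[0,1)$, continuity shows that $\Delta_i\ge0$ exactly when $c\ge c_i(\mu)$. This proves part (1).

For part (2), $\bar\mu$ is well defined because $0<c^*<c^{**}<1$. Let $\mu>\bar\mu$. If $w_1<1/2$, both cutoffs fall toward their limits, so $c_1(\mu)<c^{**}<c_2(\mu)$. If $w_1>1/2$, both rise toward their limits, so $c_1(\mu)<c^*<c_2(\mu)$. If $w_1=1/2$, they equal $c^*$ and $c^{**}$. In each case $\Delta_1>0>\Delta_2$ between them.

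The first two cases of part (3) follow from $c_1(\mu)\to c^*$ and $c_2(\mu)\to c^{**}$. Finally, fix $c\in(c^{**},1)$ and put $q=(1-c)/a_2$. Then $c/b_2>q$. Also $(1-c)/a_1>q$, since $\sigma_1<\sigma_2$ gives $a_1<a_2$. By Lemmas 1 and 2, as $\mu\to\infty$,
$$\frac{\Delta_2-\max\{0,\Delta_1\}}{Q(q\mu)}\ \ge\ w_1-w_2\frac{Q(c\mu/b_2)}{Q(q\mu)}-w_1\frac{Q\big((1-c)\mu/a_1\big)}{Q(q\mu)}\ \longrightarrow\ w_1>0.$$
Discovering project 2 is therefore optimal for all large $\mu$. ∎

*Proof of Proposition 1.* Under the stated assumption, Lemma 1, property (A), and the inequality $\Delta_1\ge\Delta_2$ for $\sigma_1\ge\sigma_2$ hold with the same proofs. The only other input to the two theorems is Lemma 2. This proves part (1).

For part (2), fix $c\in(c^*,1)$. For any $r>1$, take the weights with $w_2/w_1=r$. By (A), $R(\mu,c)=r$ exactly when $\underline c(\mu)=c$. By part (3) of Theorem 1, this happens at exactly one $\mu$. Moreover, $R(0,c)=1$ and $R(\mu,c)>1$ for $\mu>0$. So $R(\cdot,c)$ is a continuous bijection from $[0,\infty)$ onto $[1,\infty)$, and hence increases strictly from $1$ to $\infty$.

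Given $p>q>0$, choose $c\in(c^*,1)$ with $a_1c/(b_1(1-c))=p/q$ and rescale $\mu$ to obtain the conclusion of Lemma 2. For $q=0$, that conclusion holds because $Q$ decreases continuously and strictly to $0$. ∎

*Proof of Proposition 2.* Write $(a,b)=(a_1,b_1)$, $x=\underline c(\mu)\mu/b$, and $y=(1-\underline c(\mu))\mu/a$. For large $\mu$ the cutoff is interior, so $Q(y)/Q(x)=w_2/w_1$. The mean value theorem gives $\xi$ between $y$ and $x$ with
$$\log\frac{w_2}{w_1}=(x-y)\,h(\xi)=\frac{\mu^2\big(\underline c(\mu)-c^*\big)}{ab}\cdot\frac{(a+b)\,\xi}{\mu}\cdot\frac{h(\xi)}{\xi}.$$
Since $\underline c(\mu)\to c^*$, both $x/\mu$ and $y/\mu$ tend to $1/(a+b)$. Hence the second factor tends to $1$ and $\xi\to\infty$. Substituting $u=ts$ in (1) gives
$$\frac{t}{h(t)}=\int_0^\infty e^{-u-u^2/(2t^2)}\,du\ \longrightarrow\ 1\qquad(t\to\infty)$$
by dominated convergence. So the third factor also tends to $1$, and the result follows. ∎
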